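# Sharp Single-Kernel Majorants for Learning the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rademacher chaos complexities show that learning a kernel from a set of finite pseudo-dimension costs only a bounded factor more than using one kernel. We ask how much it gains. The gain is measured by the smallest diagonal of a single kernel, built from $n$ unlabeled inputs, whose unit ball contains the unit balls of all candidate kernels. This quantity is the chaos complexity with independence weakened to orthogonality. For Gaussian kernels with $q$ free bandwidths, we prove that its worst-case square root is $(1+o(1))(\ln n)^q/(\pi^q q!)$, whatever the input dimension. For Gaussian kernels on $\mathbb R^d$ with a free covariance matrix, the quantity has exact order $n^{1-1/d}$ when $d\ge2$. For sets of pseudo-dimension one, its largest order is $\sqrt n$ up to a logarithm. As an application, one support vector machine with a label-free kernel competes with all bandwidths at once.

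**Keywords:** Learning the kernel, Rademacher chaos, Gaussian kernels, factorization norm, matrix martingales

## 1 Introduction

The accuracy of a kernel machine depends on its kernel, and it is common to let the training labels choose it. One may combine finitely many kernels (Lanckriet et al., 2004), or tune a Gaussian kernel with one bandwidth per feature (Chapelle et al., 2002).

To fix notation, write $\mathbb N_n=\{1,\dots,n\}$. Let $\mathbf z=\{(x_i,y_i):i\in\mathbb N_n\}$ be drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$. Let $\mathcal K$ be a set of kernels with reproducing kernel Hilbert spaces $\mathcal H_K$, and assume that $\kappa^2=\sup_{K,x}K(x,x)$ is finite. For a loss $\phi$, the kernel learning scheme of Micchelli and Pontil (2005) is

$$\min_{K\in\mathcal K}\ \min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i\in\mathbb N_n}\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1}$$

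Ying and Campbell (2010) bounded the sample error of (1) by means of the Rademacher chaos complexity

$$\hat{\mathcal U}_n(\mathcal K)=\mathbb E_\varepsilon\sup_{K\in\mathcal K}\Big|\frac1n\sum_{i<j}\varepsilon_i\varepsilon_jK(x_i,x_j)\Big|.$$

They proved that it is $O(\kappa^2d_{\mathcal K})$, where $d_{\mathcal K}$ is the pseudo-dimension of $\mathcal K$ as a class of functions on $X\times X$. Thus, for fixed $d_{\mathcal K}$, the union $\mathcal B_{\mathcal K}$ of the unit balls of the spaces $\mathcal H_K$ obeys the same generalization bound as one Hilbert ball, up to a constant.

This raises a converse question. *Does $\mathcal B_{\mathcal K}$ actually fit inside one Hilbert ball of comparable size?* To the extent that it does, the outer minimization in (1) can be replaced by a kernel chosen without labels. We determine the size of the smallest such ball for the usual Gaussian families. Bandwidths cost a power of $\ln n$, for which we find the exact leading constant. Orientations cost a power of $n$.

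Section 2 states the results. Section 3 constructs the single kernel for learned bandwidths. Section 4 proves its optimality and treats the other families. Section 5 derives error rates, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Main Results

### 2.1 Main Theorems

For inputs $\mathbf x=(x_1,\dots,x_n)$, let $\mathbf K$ be the Gram matrix of $K$ and let $\mathbf f=(f(x_i))_{i\in\mathbb N_n}$. We write $A\preceq B$ if $B-A$ is positive semi-definite.

**Definition 1** *A real symmetric matrix $M$ is a majorant of $\mathcal K$ on $\mathbf x$ if $\mathbf K\preceq M$ for every $K\in\mathcal K$. The empirical and worst-case majorant complexities are*

$$\hat\Gamma_n(\mathcal K)=\min_{M\text{ a majorant}}\ \max_{i\in\mathbb N_n}M_{ii},\qquad \Gamma_n(\mathcal K)=\sup_{\mathbf x\in X^n}\hat\Gamma_n(\mathcal K).$$

Since $c^\top\mathbf Kc=\sup_{\|f\|_K\le1}\langle c,\mathbf f\rangle^2$, a matrix $M$ is a majorant exactly when $\mathbf f\mathbf f^\top\preceq M$ for all $f\in\mathcal B_{\mathcal K}$. Regarding $M$ as a kernel on $\mathbb N_n$, this says

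$$\|\mathbf f\|_M\le\|f\|_K\qquad\text{for all }K\in\mathcal K,\ f\in\mathcal H_K.\tag{2}$$

In particular, let $M$ be optimal. Any labeling with margin $\gamma$ for some candidate kernel has margin at least $\gamma/\hat\Gamma_n^{1/2}$ for the normalized kernel $M/\hat\Gamma_n$.

There is a dual description as a chaos complexity.

**Proposition 1** *For every $\mathbf x$,*

$$\hat\Gamma_n(\mathcal K)=\sup_\xi\ \mathbb E\sup_{K\in\mathcal K}\sum_{i,j\in\mathbb N_n}\xi_i\xi_jK(x_i,x_j),\tag{3}$$

*where $\xi$ ranges over real random vectors with $\mathbb E\xi_i\xi_j=0$ for $i\ne j$ and $\sum_i\mathbb E\xi_i^2=1$.*

The proof is in Section 3. For $\xi_i=\varepsilon_i/\sqrt n$, the expectation in (3) is at most $\kappa^2+2\hat{\mathcal U}_n(\mathcal K)$. This is bounded in $n$ for every family below, whereas $\Gamma_n$ tells the families apart.

Split $x\in\mathbb R^d$ into $q$ nonempty blocks of coordinates $x^{(1)},\dots,x^{(q)}$, and put

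$$\mathcal K_q=\Big\{\exp\Big(-\sum_{a\in\mathbb N_q}\sigma_a\|x^{(a)}-t^{(a)}\|^2\Big):\ \sigma\in[0,\infty)^q\Big\}.$$

Adding mixtures of candidate kernels does not change the majorants. So the case $q=1$ also covers the set $\mathcal K_{\rm rbf}$ of all radial basis kernels $\int e^{-\sigma\|x-t\|^2}dp(\sigma)$, where $p$ is a probability measure. Our main result is the following.

**Theorem 1** *For each fixed $q$, as $n\to\infty$,*

$$\Gamma_n(\mathcal K_q)^{1/2}=(1+o(1))\,\frac{(\ln n)^q}{\pi^q\,q!},$$

*uniformly in the dimensions of the blocks. For $q=1$ and all $n$ and $d$,*

$$\frac{\ln n}{\pi}\le\Gamma_n(\mathcal K_{\rm rbf})^{1/2}\le\frac{\ln n}{\pi}+5.$$

The upper bounds are proved in Section 3 and the lower bounds in Section 4.

The proof also determines the constant for the set system behind orthogonal range counting. The factorization norm $\gamma_2(V)$ of a real matrix $V$ is the least value of $\max_i\sqrt{M_{ii}}$ over matrices $M$ with $vv^\top\preceq M$ for every column $v$ of $V$.

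**Corollary 1** *The largest $\gamma_2$ norm of the incidence matrix between $n$ points of $[0,1]^q$ and the boxes $\prod_a[0,t_a]$ is $(1+o(1))(\ln n)^q/(\pi^qq!)$.*

The answer changes when orientations are learned too. Let

$$\mathcal K_{\rm cov}=\{e^{-\|A(x-t)\|^2/2}:A\in\mathbb R^{d\times d}\}.$$

**Theorem 2** *For $d\ge2$ there are constants $c_d,C_d>0$ such that, for all $n$,*

$$c_d\,n^{1-1/d}\le\Gamma_n(\mathcal K_{\rm cov})\le C_d\,n^{1-1/d}.$$

The chaos bound of Ying and Campbell for $\mathcal K_{\rm rbf}$ rests on the fact that $\mathcal K_1$ has pseudo-dimension one. The next theorem shows that this fact cannot account for Theorem 1.

**Theorem 3** *There is an absolute constant $C$ such that, if $d_{\mathcal K}=k$, then*

$$\Gamma_n(\mathcal K)\le C\kappa^2\begin{cases}\sqrt n\,\ln(en),&k=1,\\ n^{1-1/(2k)},&k\ge2.\end{cases}$$

*Conversely, if $k\ge1$ and $n=r^{k+1}$ with $r$ prime, there is a set $\mathcal K$ with $\kappa=1$, $d_{\mathcal K}=k$ and $\Gamma_n(\mathcal K)\ge n^{1-1/(k+1)}$.*

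Theorems 2 and 3 are proved in Section 4. The exponents in Theorem 3 agree for $k=1$. We do not determine the exact exponent for $k\ge2$.

### 2.2 Error Rates in Classification

Let $\phi(t)=(1-t)_+$ and $\mathcal E(f)=\mathbb E\,\phi(yf(x))$. Suppose that the kernels in $\mathcal K$ are continuous on $X\subseteq\mathbb R^d$, and fix a number $\Gamma\ge\Gamma_{n+1}(\mathcal K)$.

Given a test input $x$, consider the majorants on $(x_1,\dots,x_n,x)$ whose diagonal entries are at most $\Gamma$. Let $M$ be the one of least Frobenius norm. No labels enter this choice. Solve the single-kernel problem

$$g=\arg\min_{g\in\mathcal H_M}\Big\{\frac1n\sum_{i\in\mathbb N_n}\phi(y_ig_i)+\lambda\|g\|_M^2\Big\}\tag{4}$$

and predict $f_{\mathbf z}(x)=g_{n+1}$.

**Corollary 2** *For every distribution $\rho$ and every $\lambda>0$,*

$$\mathbb E\,\mathcal E(f_{\mathbf z})\le\Big(1+\frac{\Gamma}{\lambda n}\Big)\inf_{K\in\mathcal K}\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)+\lambda\|f\|_K^2\big\}.$$

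As in Ying and Campbell (2010), say that $\rho$ has separation exponent $\theta\in(0,\infty)$ if some $f_{\rm sp}\in\mathcal B_{\mathcal K}$ satisfies $yf_{\rm sp}(x)>0$ almost surely and $\Pr\{|f_{\rm sp}(x)|<t\}\le c\,t^\theta$ for all $t>0$.

**Example 1** *Let $\mathcal K$ consist of all mixtures of kernels in $\mathcal K_q$. Take $\Gamma=\Gamma_{n+1}(\mathcal K)$ and $\lambda=\Gamma/n$. If $\rho$ has separation exponent $\theta$, then the expected misclassification error of $\operatorname{sgn}(f_{\mathbf z})$ is*

$$O\Big(\big((\ln n)^{2q}/n\big)^{\theta/(\theta+2)}\Big).$$

Neither the kernel nor $\lambda$ is tuned on labels here. Both statements are proved in Section 5.

## 3 Majorants by Matrix Martingales

This section proves the upper bounds in Theorem 1. We will use the following remark more than once. Positive semi-definite matrices of bounded trace form a compact set. Hence a bound on the diagonal or trace of a majorant that holds for all finite subsets of $\mathcal K$ holds for $\mathcal K$ itself.

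**Proof of Proposition 1:** If $M$ is a majorant, then $\mathbb E\sup_K\xi^\top\mathbf K\xi\le\mathbb E\,\xi^\top M\xi\le\max_iM_{ii}$.

For the converse we may take $\mathcal K=\{K_1,\dots,K_m\}$. The program defining $\hat\Gamma_n$ is strictly feasible. By semi-definite duality, there are $Q_l\succeq0$ such that $\sum_lQ_l$ is diagonal with trace one and $\sum_l\operatorname{tr}(Q_l\mathbf K_l)=\hat\Gamma_n$. Draw $l$ uniformly and then $\xi\sim N(0,mQ_l)$. This vector is admissible, and $\mathbb E\,\xi^\top\mathbf K_l\xi=\hat\Gamma_n$. □

Let $\circ$ denote the entrywise product. For a complex matrix $R\succeq0$, define

$$\tau_{\mathcal K}(R)=\min\{\operatorname{tr}B:\ B\succeq R\circ\mathbf K\text{ for all }K\in\mathcal K\}.$$

This functional is positively homogeneous and subadditive. It is monotone by the Schur product theorem, and it is invariant under conjugation by diagonal unitary matrices.

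An admissible $\xi$ in (3) can be written $\xi_i=\sqrt{p_i}\,\zeta_i$, where $p$ is a probability vector and $\mathbb E\zeta\zeta^\top\preceq I$. Therefore

$$\hat\Gamma_n(\mathcal K)\le\sup_p\tau_{\mathcal K}\big(\sqrt p\sqrt p^{\,\top}\big).\tag{5}$$

Write $\tau_k$ for the functional of those kernels in $\mathcal K_q$ with $\sigma_a=0$ for $a>k$. Thus $\tau_0$ is the trace. All martingales below are finite sequences on finite probability spaces. The first lemma adds one bandwidth by the dilation argument of Rota (1962).

**Lemma 1** *Let $0\le k<q$ and $\Lambda,T>0$. Suppose that for every matrix martingale $(S_j)$ with*

$$0\preceq S_j\preceq\Lambda I,\qquad\operatorname{tr}S_j\le1,\tag{6}$$

*there is a random matrix $M$ with $M\succeq S_j$ for all $j$ and $\mathbb E\,\tau_k(M)\le T$. Then $\tau_{k+1}(R)\le T$ whenever $0\preceq R\preceq\Lambda I$ and $\operatorname{tr}R\le1$.*

**Proof:** Let $u_i=x_i^{(k+1)}$ and $\mathbf G_t=(e^{-t\|u_i-u_l\|^2})_{i,l}$. If $\omega$ is standard Gaussian and $z_l=\exp(\mathrm i\sqrt{2t}\langle\omega,u_l\rangle)$, then $\mathbb Ezz^*=\mathbf G_t$. By Carathéodory's theorem, the same identity holds for a random vector $z$ with unimodular entries and finitely many values. Since $\mathbf G_t$ is real, $V=\operatorname{diag}(z)$ satisfies

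$$\mathbb E\,VAV^*=\mathbb E\,V^*AV=A\circ\mathbf G_t\qquad\text{for all matrices }A.$$

Fix bandwidths $t_0>\dots>t_m=0$. Take independent matrices $V_1,\dots,V_m$ of this kind, where $V_j$ has parameter $(t_{j-1}-t_j)/2$. Put $U=V_1\cdots V_m$ and $W_j=V_{j+1}\cdots V_m$. The martingale

$$S_j=\mathbb E[URU^*\mid V_1,\dots,V_j]=UW_j^*(R\circ\mathbf G_{t_j/2})W_jU^*$$

satisfies (6), and $\mathbb E\,U^*S_jU=R\circ\mathbf G_{t_j}$.

With $M$ as in the hypothesis, $\bar M=\mathbb E\,U^*MU$ dominates every $R\circ\mathbf G_{t_j}$. Also $\tau_k(\bar M)\le\mathbb E\,\tau_k(M)\le T$. A matrix attaining $\tau_k(\bar M)$ dominates $R\circ\mathbf G_{t_j}\circ\mathbf K$ for all $j$ and all kernels $K$ in the first $k$ blocks. Compactness completes the proof. □

The key step is to follow the martingale by an increasing sequence of matrices, each minimizing a potential.

**Lemma 2** *Let $(S_j)_{j=0}^m$ be a martingale satisfying (6). Let $v\ge0$ be a bounded measurable function with bounded support in $(0,\infty)$. Let $w$ be continuous on $[0,\infty)$ with $\inf w>0$, and put $\Psi(a)=\int_0^aw$. Then there are random matrices $I/n\preceq B_0\preceq\dots\preceq B_m$ such that*

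$$\mathbb E\operatorname{tr}\Psi(B_m)\le n\Psi(1/n)+\int\frac{v(s)}{s+1/n}\,ds.\tag{7}$$

*Moreover, for every real $h\in L^2(v\,ds)$, the function $F(a)=\int\frac{h(s)v(s)}{a+s}\,ds$ satisfies*

$$S_j^{1/2}\,F(B_j)^2w(B_j)^{-1}\,S_j^{1/2}\preceq\Big(\int h^2v\Big)I\qquad\text{for all }j.\tag{8}$$

**Proof:** Define

$$\Phi(B,S)=\operatorname{tr}\Psi(B)+\int\operatorname{tr}\big(S(B+s)^{-1}\big)v(s)\,ds.$$

Put $B_{-1}=I/n$. Let $B_j$ minimize $\Phi(\cdot,S_j)$ over $\{B\succeq B_{j-1}\}$, with ties broken by a fixed rule. A minimizer exists because $\Phi(\cdot,S_j)$ is continuous and coercive on this set.

The matrix $B_{j-1}$ is determined by the past, and $\Phi$ is affine in $S$. Hence, for $j\ge1$,

$$\mathbb E\Phi(B_j,S_j)\le\mathbb E\Phi(B_{j-1},S_j)=\mathbb E\Phi(B_{j-1},S_{j-1}).$$

So $\mathbb E\operatorname{tr}\Psi(B_m)\le\mathbb E\Phi(I/n,S_0)$, which gives (7).

For any vector $z$, the matrix $B_j+tzz^*$ is feasible for $t\ge0$. The derivative of the potential at $t=0$ is therefore nonnegative, that is,

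$$\int\big\|S_j^{1/2}(B_j+s)^{-1}z\big\|^2v(s)\,ds\le z^*w(B_j)z.$$

By the Cauchy–Schwarz inequality, $\|S_j^{1/2}F(B_j)z\|^2\le(\int h^2v)\,z^*w(B_j)z$. Thus $S_j^{1/2}F(B_j)w(B_j)^{-1/2}$ has squared operator norm at most $\int h^2v$, which is (8). □

The number $\pi$ enters through the identity

$$\int_0^\infty\frac{ds}{\sqrt s\,(a+s)}=\frac\pi{\sqrt a}.\tag{9}$$

**Lemma 3** *If $\Lambda\ge1/n$, $0\preceq R\preceq\Lambda I$ and $\operatorname{tr}R\le1$, then $\tau_1(R)\le(\pi^{-1}\ln(n\Lambda)+5)^2$.*

**Proof:** Given a martingale satisfying (6), apply Lemma 2 with $w=1$ and $v=1_{(0,\Lambda]}$. Put $\delta=1/(n\Lambda)\le1$. By (7), $\mathbb E\operatorname{tr}B_m\le\ln(1/\delta)+2$.

On $(0,1]$ define

$$h_0(s)=1+3\delta^{-1/2}1_{(0,\delta)}(s)+s^{-1/2}1_{[\delta,1]}(s),\qquad F_0(a)=\int_0^1\frac{h_0(s)}{a+s}\,ds.$$

Direct integration gives $\int_0^1h_0^2=\ln(1/\delta)+14+2\sqrt\delta$. For $a\ge\delta$ we have

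$$3\delta^{-1/2}\ln(1+\delta/a)\ge\frac{2\sqrt\delta}a\ge\int_0^\delta\frac{ds}{\sqrt s\,(a+s)},\qquad\int_1^\infty\frac{ds}{\sqrt s\,(a+s)}\le2.$$

With $u=a^{-1/2}$, identity (9) now yields $F_0(a)\ge\pi u-2+2\ln u$. Consequently

$$F_0(a)^2\ge2\pi uF_0(a)-\pi^2u^2\ge\pi^2u^2-4\pi u(1-\ln u)\ge\frac{\pi^2}a-4\pi.$$

Take $h(s)=\Lambda^{-1/2}h_0(s/\Lambda)$ in (8). Then $\int h^2v=\int h_0^2$, and $F(a)^2\ge\pi^2/a-4\pi/\Lambda$ for $a\ge1/n$. Since $S_j\preceq\Lambda I$ and $16+4\pi<29$,

$$\pi^2S_j^{1/2}B_j^{-1}S_j^{1/2}\preceq(\ln(1/\delta)+29)I.$$

As $B_j\preceq B_m$, the matrix $M=\pi^{-2}(\ln(1/\delta)+29)B_m$ dominates every $S_j$. Lemma 1 with $k=0$ gives

$$\tau_1(R)\le\pi^{-2}(\ln(1/\delta)+29)(\ln(1/\delta)+2)\le(\pi^{-1}\ln(1/\delta)+5)^2.\qquad\square$$

The entrywise product of $q$ one-bandwidth majorants would give Theorem 1 without the factor $1/q!$. To gain this factor, we use the fact that small eigenvalues are cheaper for the remaining bandwidths. The weight $w$ in Lemma 2 charges each eigenvalue accordingly.

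**Theorem 4** *Put $L=\ln n$ and $c_k=(\pi^kk!)^{-2}$, and fix $k\in\mathbb N_q$. If $\alpha\in[0,1]$, $0\preceq R\preceq n^{\alpha-1}I$ and $\operatorname{tr}R\le1$, then*

$$\tau_k(R)\le(\alpha^{2k}+o(1))\,c_kL^{2k}.$$

*The term $o(1)$ depends only on $n$ and $k$.*

**Proof:** Lemma 3 is the case $k=1$. Assume the statement for some $k<q$.

*Step 1: a bound for arbitrary matrices.* Let $\ell(a)=\min\{1,\ln^+(na)/L\}$ and $J=\lceil L\rceil$. Given $M\succeq0$, split it spectrally as $M=\sum_{j=0}^JM_j$, where $M_j$ collects the eigenvalues $\mu$ with $\lceil J\ell(\mu)\rceil=j$.

The matrix $M_j/(1+\operatorname{tr}M_j)$ satisfies the induction hypothesis with $\alpha=j/J$. For $j=J$ this holds because its trace is at most one. Subadditivity gives

$$\tau_k(M)\le c_kL^{2k}\Big\{\sum_\mu\mu\big(\ell(\mu)^{2k}+o(1)\big)+O(L)\Big\},\tag{10}$$

where the sum runs over the eigenvalues of $M$.

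*Step 2: the weight.* Fix $\eta\in(0,1)$. Error terms may now depend on $\eta$ as well as on $n$ and $k$. Define

$$g(a)=\frac\eta a+\int_0^1\frac{k\beta^{k-1}}{a+n^{\beta-1}}\,d\beta,\qquad w(a)=a\,g(a),\qquad w(0)=\eta.$$

The function $w$ is increasing and takes values in $[\eta,2]$. The function $g$ is a positive mixture of resolvents, so $0\prec B\preceq B'$ implies $g(B')\preceq g(B)$.

For $a=n^{\beta_0-1}$, the ratio $a/(a+n^{\beta-1})$ differs from $1_{\{\beta<\beta_0\}}$ by at most $e^{-L|\beta-\beta_0|}$. Also $|\ell(ta)-\ell(a)|\le|\ln t|/L$. Hence, uniformly in $a>0$ and $t\in[L^{-2},L^2]$,

$$w(a)=\eta+\ell(ta)^k+o(1),\qquad w(ta)=(1+o(1))\,w(a).\tag{11}$$

*Step 3: the majorant.* Put $\Lambda=n^{\alpha-1}$ and $b=\eta+\alpha^{k+1}/(k+1)$. Given a martingale satisfying (6), apply Lemma 2 with this $w$, with $v=w\,1_{[1/(nL),\,L\Lambda]}$, and with $h(s)=s^{-1/2}$. The substitution $s=n^{\beta-1}$ and (11) give

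$$\int h^2v=\int\frac{v(s)}s\,ds\le(1+o(1))\,bL.\tag{12}$$

For $1/n\le a\le\Lambda$, restrict the integral defining $F(a)$ to $[a/L,La]$. By (9) and (11),

$$F(a)\ge(\pi-o(1))\,w(a)/\sqrt a.$$

For $a>\Lambda$ we have $g(a)\le2/\Lambda$. So for all $a\ge1/n$,

$$g(a)\le(\pi^{-2}+o(1))\frac{F(a)^2}{w(a)}+\frac2\Lambda.$$

Write $B=B_m$. Using $g(B)\preceq g(B_j)$ together with (6), (8) and (12), we obtain

$$S_j^{1/2}g(B)S_j^{1/2}\preceq cI$$

for a deterministic number $c=(1+o(1))\,bL/\pi^2$. Hence $M=c\,g(B)^{-1}$ dominates every $S_j$.

*Step 4: its cost.* An eigenvalue $a$ of $B$ gives the eigenvalue $\mu=ca/w(a)$ of $M$. For large $n$ we have $\mu/a\in[1,L^2]$. By (11), the factor $\ell(\mu)^{2k}+o(1)$ in (10) is then at most $w(a)^2$. So the sum in (10) is at most $c\operatorname{tr}(Bw(B))$.

By (11) again,

$$\Psi(a)\ge(1-1/L)\,a\,w(a/L)=(1-o(1))\,a\,w(a).$$

Thus (7) and (12) give $\mathbb E\operatorname{tr}(Bw(B))\le(1+o(1))\,bL$. Altogether,

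$$\mathbb E\,\tau_k(M)\le(1+o(1))\,\frac{c_kb^2}{\pi^2}\,L^{2k+2}.$$

By Lemma 1, the same bound holds for $\tau_{k+1}(R)$. Finally, $b^2\le\alpha^{2k+2}/(k+1)^2+3\eta$ and $c_{k+1}=c_k/(\pi(k+1))^2$. Since $\eta$ is arbitrary, the induction is complete. □

**Proof of the upper bounds in Theorem 1:** The matrix $\sqrt p\sqrt p^{\,\top}$ in (5) has trace and norm one. Apply Theorem 4 with $k=q$ and $\alpha=1$. For the explicit bound, apply Lemma 3 with $\Lambda=1$. □

## 4 Estimating the Majorant Complexity

We first show that the construction above is asymptotically optimal. For points $p_1,\dots,p_n\in[0,1]^q$ and $t\in[0,1]^q$, let $v_t\in\{0,1\}^n$ indicate the points lying in $\prod_a[0,t_a]$.

**Lemma 4** *For any such points, there is a matrix $M$ with $\max_iM_{ii}\le\Gamma_n(\mathcal K_q)$ and $v_tv_t^\top\preceq M$ for all $t$.*

**Proof:** Let $r_a(s)=|\{l:p_{la}\le s\}|$, so that $p_{ia}\le s$ if and only if $r_a(p_{ia})\le r_a(s)$. For $T>1$, let $x_i^{(a)}$ be $T^{r_a(p_{ia})}$ times a fixed unit vector. Given $t$, choose $\sigma_a=T^{-2r_a(t_a)-1}$.

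As $T\to\infty$, the Gram matrix converges. An entry tends to one if both points lie in the box, and to zero if exactly one does. The limit is positive semi-definite and block diagonal, with an all-ones block on the box. So it dominates $v_tv_t^\top$. Take for $M$ a limit point of optimal majorants as $T\to\infty$. □

**Proof of the lower bounds in Theorem 1:** For $j\in\mathbb N^q$, put $\omega_a=\pi(j_a-\frac12)$ and

$$s_j=\prod_a\omega_a^{-1},\qquad\varphi_j(p)=\prod_a\sqrt2\cos(\omega_ap_a),\qquad\psi_j(t)=\prod_a\sqrt2\sin(\omega_at_a).$$

Both systems of functions are orthonormal on $[0,1]^q$. With $u_j=(\varphi_j(p_i))_{i\in\mathbb N_n}$, integration gives $\int\psi_j(t)v_t\,dt=s_ju_j$.

Let $H=\{j:j_1\cdots j_q\le m\}$. Suppose that the Gram matrix of $\{u_j/\sqrt n:j\in H\}$ is within $\epsilon<1$ of the identity in operator norm. Put $\xi_t=\sum_{j\in H}\psi_j(t)u_j$. If $M\succeq v_tv_t^\top$ for all $t$, then

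$$\begin{aligned}(1-\epsilon)\,n\sum_{j\in H}s_j&\le\int\langle v_t,\xi_t\rangle\,dt\le\Big(\int\xi_t^\top M\xi_t\,dt\Big)^{1/2}\\&=\Big(\sum_{j\in H}u_j^\top Mu_j\Big)^{1/2}\le\big((1+\epsilon)\,n\operatorname{tr}M\big)^{1/2}.\end{aligned}$$

The sum $\sum_{j\in H}(j_1\cdots j_q)^{-1}$ is at least the integral of $(y_1\cdots y_q)^{-1}$ over $\{y\in[1,\infty)^q:y_1\cdots y_q\le m\}$. That integral equals $(\ln m)^q/q!$. Hence

$$\max_i\sqrt{M_{ii}}\ge\frac{1-\epsilon}{\sqrt{1+\epsilon}}\cdot\frac{(\ln m)^q}{\pi^qq!}.\tag{13}$$

For $q=1$, take $p_i=(i-\frac12)/n$ and $m=n$. The vectors $u_j/\sqrt n$ form the orthonormal discrete cosine basis of type IV, so (13) holds with $\epsilon=0$.

For general $q$, take independent uniform points and $m=n/(\ln n)^{q+1}$. Then $|H|\le m(1+\ln m)^{q-1}=O(n/\ln^2n)$. We use the matrix Chernoff bound (Tropp, 2012): if $X_i\succeq0$ are independent $N\times N$ matrices with $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i=I$, then

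$$\Pr\Big\{\Big\|\sum_iX_i-I\Big\|\ge\epsilon\Big\}\le2Ne^{-\epsilon^2/(3\beta)},\qquad0<\epsilon<1.$$

Our Gram matrix is such a sum, with $N=|H|$ and $\beta=2^q|H|/n=O(1/\ln^2n)$. For each fixed $\epsilon$, suitable points therefore exist for all large $n$. Since $\ln m\sim\ln n$, inequality (13) and Lemma 4 finish the proof. □

**Proof of Corollary 1:** The upper bound follows from Lemma 4 and Theorem 1. The lower bound is (13), for the points just constructed. □

The remaining lower bounds use a simpler observation. If $\chi_1,\dots,\chi_n\in\mathbb C^n$ are orthogonal with unimodular entries, then $\sum_l\chi_l^*M\chi_l=n\operatorname{tr}M$. Hence

$$\hat\Gamma_n(\mathcal K)\ge\frac1n\min_l\ \sup_{K\in\mathcal K}\chi_l^*\mathbf K\chi_l.\tag{14}$$

**Proof of Theorem 2:** Constants in this proof depend only on $d$.

*Lower bound.* As $\Gamma_n$ is nondecreasing in $n$, we may assume $n=m^d$. Take the grid $\{0,\dots,m-1\}^d$ as inputs. For each $a$ in the grid, put $v=2\pi a/m$ and $\chi_a(x)=e^{\mathrm i\langle v,x\rangle}$. These vectors are orthogonal. For the kernel $K(x,t)=e^{-\langle v,x-t\rangle^2/2}$ and $\zeta\sim N(0,1)$,

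$$\chi_a^*\mathbf K\chi_a=\mathbb E\Big|\sum_xe^{\mathrm i(\zeta-1)\langle v,x\rangle}\Big|^2.$$

With probability at least $c/m$ we have $|\zeta-1|\le1/(2\pi dm)$. Every summand then has real part at least $1/2$. So (14) gives $\hat\Gamma_n\ge cn/(4m)$.

*Reduction to ridge kernels.* Let $\theta$ be uniform on the unit sphere and independent of $\zeta$. The vector $\sqrt2\,\zeta\theta$ has density proportional to $\|\omega\|^{1-d}e^{-\|\omega\|^2/4}$. A constant multiple of this density dominates the standard Gaussian density. Taking Fourier transforms shows that

$$C\,\mathbb E_\theta\,e^{-\langle A^\top\theta,x-t\rangle^2}-e^{-\|A(x-t)\|^2/2}$$

is a positive semi-definite kernel for every $A$. It therefore suffices to majorize the kernels $e^{-\langle v,x-t\rangle^2}$ with $v\in\mathbb R^d$.

Their unit balls consist of the functions $f(x)=g(\langle v,x\rangle)$, where $g$ lies in the unit ball of $e^{-(s-t)^2}$ on $\mathbb R$. The squared norm of that space is a multiple of $\int|\hat g(\omega)|^2e^{\omega^2/4}d\omega$. Hence $\int|gg'|\le\|g\|_2\|g'\|_2\le C$. For $s<t$,

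$$|g(t)-g(s)|^2\le2\,\Big|\,g(t)|g(t)|-g(s)|g(s)|\,\Big|\le4\int_s^t|gg'|.\tag{15}$$

*Construction of the majorant.* We use a theorem of Chazelle and Welzl (1989). For $d\ge2$, any $N$ points of $\mathbb R^d$ can be ordered so that each half-space separates at most $CN^{1-1/d}$ consecutive pairs.

We may assume that the inputs are distinct, and we let $Y_0$ be the set of inputs. Order $Y_l$ as in the theorem. Pair the first point with the second, the third with the fourth, and so on. Form $Y_{l+1}$ by keeping one point of each pair, together with any unpaired point. Stop when $|Y_J|=1$.

Let $\pi_l$ send each input to its representative in $Y_l$, and let $P_l$ be the Gram matrix of the kernel $1_{\{\pi_lx=\pi_lt\}}$. For $f$ as above, write $f=\sum_{l=0}^Jf_l$ on the inputs, where

$$f_l=f\circ\pi_l-f\circ\pi_{l+1}\quad(l<J),\qquad f_J=f\circ\pi_J,$$

and $\circ$ here denotes composition. Each $f_l$ is constant on the fibers of $\pi_l$.

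Sum (15) over the pairs at level $l$. Almost every real number lies in at most $C|Y_l|^{1-1/d}$ of the intervals of integration. So the squares of the values of $f_l$, one for each fiber, sum to at most $a_l^2:=C'|Y_l|^{1-1/d}$. Taking $C'\ge1$ covers $l=J$ too, because $|f|\le1$. By the Cauchy–Schwarz inequality, for every $z\in\mathbb R^n$,

$$\langle z,\mathbf f\rangle^2\le\Big(\sum_la_l\sqrt{z^\top P_lz}\Big)^2\le\Big(\sum_la_l\Big)\sum_la_l\,z^\top P_lz.$$

Thus $(\sum_la_l)\sum_la_lP_l$ majorizes the ridge kernels. Since $|Y_l|\le2n/2^l$, its diagonal entries are $(\sum_la_l)^2=O(n^{1-1/d})$. □

**Proof of Theorem 3:** *Upper bound.* Assume $\kappa=1$. Fix a probability vector $p$ and put $R_K=(\sqrt p\sqrt p^{\,\top})\circ\mathbf K$. The Frobenius distance between $R_K$ and $R_{K'}$ is the $L^2(p\otimes p)$ distance between $K$ and $K'$.

By Haussler (1995), a class of $[0,1]$-valued functions of pseudo-dimension $k$ has $L^1$ packing numbers at most $e(k+1)(2e/\epsilon)^k$, for every probability measure. Apply this to the functions $(1+K)/2$. It follows that $\{R_K\}$ contains a Frobenius $2^{-j}$-net $\mathcal N_j$ of size at most $(4e2^j)^{2k}$, for each $j\ge1$. Put $\mathcal N_0=\{0\}$.

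Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$. The resulting differences $\Delta$ have Frobenius norm at most $2^{1-j}$. Let $B_j=(\sum\Delta^2)^{1/2}$, where the sum is over the links at level $j$. The square root is operator monotone, so $\Delta\preceq B_j$ for each such link. Moreover,

$$\operatorname{tr}B_j\le(n\operatorname{tr}B_j^2)^{1/2}\le\sqrt n\,2^{1-j}(4e2^j)^k.$$

For any $J\ge0$, every $R_K$ is dominated by $2^{-J}I+\sum_{j=1}^JB_j$.

If $(4e)^k>\sqrt n$, the trivial bound $\hat\Gamma_n\le n$ suffices. Otherwise take the largest $J$ with $(4e2^J)^k\le\sqrt n$. Then $2^{-J}\le8e\,n^{-1/(2k)}$, and the dominating matrix has trace at most

$$n2^{-J}\Big(1+2\sum_{j=1}^J2^{-(k-1)(J-j)}\Big).$$

By (5), this proves the upper bounds.

*Lower bound.* On $X=\mathbb F_r^{k+1}$, consider the partition kernels $K_a(x,t)=1_{\{\langle a,x-t\rangle=0\}}$ with $a\ne0$.

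Suppose that pairs with differences $z_1,\dots,z_m$ are shattered. For each $i$, some $a$ annihilates all these differences except $z_i$, so they are linearly independent. Some $a\ne0$ annihilates them all, so $m\le k$. Conversely, the first $k$ coordinate vectors are shattered by the vectors $a\in\{0,1\}^k\times\{1\}$. Hence $d_{\mathcal K}=k$.

Take all points of $X$ as inputs. Each character $\chi$ of $X$ is constant on the $r$ blocks of some $K_a$, so $\chi^*\mathbf K_a\chi=n^2/r$. By (14), $\hat\Gamma_n\ge n/r=n^{1-1/(k+1)}$. □

## 5 Deriving Error Rates

Once a majorant is available, the leave-one-out analysis of a single-kernel machine applies (Zhang, 2003). We include the argument.

**Proof of Corollary 2:** Draw $n+1$ independent examples. The admissible majorants form a nonempty compact convex set whose graph, as a function of the inputs, is closed. So $M$ is unique and measurable, and it is equivariant under permutations of the inputs.

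Let $\bar g$ minimize

$$Q(g)=\sum_{i\in\mathbb N_{n+1}}\phi(y_ig_i)+\lambda n\|g\|_M^2,$$

and let $g^{(i)}$ minimize the same functional with the $i$th loss removed. By exchangeability,

$$\mathbb E\,\mathcal E(f_{\mathbf z})=\frac1{n+1}\,\mathbb E\sum_i\phi(y_ig_i^{(i)}).$$

Let $M_i$ be the $i$th column of $M$. The optimality conditions give numbers $\alpha_i\in[0,1]$ with $-\alpha_i\in\partial\phi(y_i\bar g_i)$ and $2\lambda n\bar g=\sum_i\alpha_iy_iM_i$. Since $\phi(y_i\bar g_i)=\alpha_i(1-y_i\bar g_i)$,

$$\sum_i\alpha_i=\sum_i\phi(y_i\bar g_i)+2\lambda n\|\bar g\|_M^2\le2Q(\bar g).$$

The functional without the $i$th loss is $2\lambda n$-strongly convex and has the subgradient $\alpha_iy_iM_i$ at $\bar g$. Hence $\|\bar g-g^{(i)}\|_M\le\alpha_i\sqrt\Gamma/(2\lambda n)$, and so $|\bar g_i-g_i^{(i)}|\le\alpha_i\Gamma/(2\lambda n)$. Summing over $i$ gives

$$\sum_i\phi(y_ig_i^{(i)})\le\Big(1+\frac\Gamma{\lambda n}\Big)Q(\bar g).$$

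For any $K\in\mathcal K$ and $f\in\mathcal H_K$, inequality (2) yields $Q(\bar g)\le\sum_i\phi(y_if(x_i))+\lambda n\|f\|_K^2$. Take expectations and divide by $n+1$. □

**Proof of Example 1:** The function $f=f_{\rm sp}/t$ satisfies $\mathcal E(f)+\lambda\|f\|_K^2\le ct^\theta+\lambda/t^2$. Choose $t=\lambda^{1/(\theta+2)}$ and apply Corollary 2 and Theorem 1. The hinge loss dominates the misclassification loss, so the claim follows. □

## 6 Related Work and Discussion

Srebro and Ben-David (2006), Ying and Campbell (2010) and Cortes et al. (2010) bound the statistical cost of learning the kernel. Their bounds do not say whether one kernel could replace the candidate set. For $\mathcal K_{\rm rbf}$, Ying and Campbell obtain the rate $n^{-\theta/(3\theta+2)}$ for scheme (1), with high probability. Example 1 has a better exponent, but it holds in expectation and concerns a different estimator. The better exponent is that of the usual single-kernel analysis, which Theorem 1 makes available.

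The closest question we know in learning theory is that of Kothari and Livni (2020). On the Boolean cube, they construct one universal kernel for all Euclidean kernels, at a cost in norm that grows with the dimension. Theorem 1 concerns arbitrary inputs and has no dependence on the dimension. Its lower bound shows that no fixed bounded kernel on $\mathbb R^d$ can dominate all Gaussian kernels.

Limitations of single kernels for given concept classes were studied by Ben-David et al. (2002), Forster et al. (2003), Linial et al. (2007) and Kamath et al. (2020). In their language, $\hat\Gamma_n^{1/2}$ is the $\gamma_2$ norm of $\mathcal B_{\mathcal K}$ restricted to the inputs. Proposition 1 is the standard duality for that norm, and (14) is the familiar orthogonality argument. Our lower bounds concern containment of unit balls; they are not minimax bounds for arbitrary learning algorithms.

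For thresholds on a line, the value $\pi^{-1}\ln n+O(1)$ is classical and is tied to the Rademacher–Menshov inequality (Bennett, 1976; Mathias, 1993). This is the case $q=1$ of Corollary 1, and it underlies our lower bound for $\mathcal K_{\rm rbf}$. Theorem 1 shows that all radial basis kernels together, in any dimension, cost only an additive constant more than thresholds. For boxes in $q$ dimensions, Matoušek et al. (2020) found the order $(\ln n)^q$ by tensor products. That method places the leading constant between $(\pi q)^{-q}$ and $\pi^{-q}$. Corollary 1 identifies it, and shows that neither end is correct for $q\ge2$.

Majorants of matrix martingales are the subject of the noncommutative Doob inequality (Junge, 2002; Junge and Xu, 2005, 2007); see also Nazarov et al. (2002). Dilations of Schur multipliers were constructed by Ricard (2008). The order $(\ln n)^{2q}$ for $\Gamma_n(\mathcal K_q)$, with an unspecified constant, can be deduced from these results by taking the integrability exponent $1+1/\ln n$. The exact constant comes from Lemma 2 and the weighted induction in Theorem 4. The potential in Lemma 2 is a matrix version of those used in pathwise proofs of Doob's scalar inequalities (Acciaio et al., 2013).

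The exponent in Theorem 2 is the one familiar from half-space range searching, and pairings with few crossings are the standard tool there (Chazelle and Welzl, 1989). The reduction to ridge kernels and inequality (15) show that all anisotropic Gaussian unit balls together cost no more, in order, than half-spaces.

## 7 Conclusion

We measured the value of learning the kernel against the best single kernel built from unlabeled inputs. For Gaussian kernels with $q$ bandwidths, the worst-case gain in norm is asymptotically $(\ln n)^q/(\pi^qq!)$. For a full covariance matrix it has order $n^{1/2-1/(2d)}$. The Rademacher chaos complexity is bounded in $n$ in both cases. Several questions remain.

- For pseudo-dimension $k\ge2$, where between $1-1/(k+1)$ and $1-1/(2k)$ does the optimal exponent lie?
- How does $\Gamma_n(\mathcal K_q)$ behave when $q$ grows with $n$?
- Can a nearly optimal majorant for $\mathcal K_{\rm rbf}$ be computed without solving a semi-definite program?
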